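# The Complexity of Unicast-Fair Congestion Control for Single-Rate Multicast

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which fairness guarantees single-rate multicast can efficiently offer on every network, in the fluid model with additive link prices and α-fair unicast sources. A fairness standard bounds the rate of a session above and below in terms of the prices its $R$ receivers see. For every fixed monotone standard satisfying mild regularity conditions we prove a dichotomy. Either utility maximization meets the standard, or finding an equilibrium that meets it is PPAD-complete at some constant tolerance. In particular, holding each session between $a$ and $b$ times the unicast rate of its worst path is tractable (for polynomially bounded capacities) when $b/a\ge R^{1/\alpha}$, and PPAD-complete otherwise. When sessions have peak rates, the same threshold holds for long-run average throughput, even for centralized controllers that never converge. Thus the $\sqrt R$ unfairness to TCP found by Shapiro, Towsley and Kurose is the best possible guarantee in this model, unless PPAD can be solved in polynomial time.

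## 1 Introduction

A multicast protocol that shares the Internet with TCP is expected to take about as much bandwidth as TCP would on the path to its most congested receiver. Network operators would like this expectation backed by a proof that does not depend on the topology or on the other traffic.

Shapiro, Towsley and Kurose [1] sought such a proof through utility maximization. They weighted the utility of a session by its number of receivers $R$, and showed on a restricted topology that the session obtains between $1$ and $\sqrt R$ times the TCP rate. This is a guarantee of *essential fairness* in the sense of Wang and Schwartz [2]. They also asked whether strict fairness is attainable, and found in examples that the required weights depend on the topology. Their work leaves open whether $\sqrt R$ is a defect of the optimization approach that another design could remove. Practical protocols aim for much less: TFMCC [3] is intended to stay within a factor of two of TCP.

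We show that no efficient design can guarantee less on all networks. We use the fluid model of [1], with α-fair unicast sources; TCP corresponds to $\alpha=2$. There are two main results.

- **Utility maximization meets every tractable standard** (Theorem 1). Fix any regular, monotone, end-to-end fairness standard. If some function of the total tree price satisfies it, the usual price iteration finds a fair equilibrium, in time polynomial in the network size, the capacities and the inverse tolerance. Otherwise finding one is PPAD-complete at a constant tolerance. For essential fairness with bounds $a$ and $b$, the boundary is exactly $b/a=R^{1/\alpha}$.
- **Giving up convergence does not help** (Theorem 2). Suppose we require only that average throughputs be fair and that capacities be respected on average. For sessions with peak rates, the boundary is again exactly $R^{1/\alpha}$. For sessions limited only by the speeds of their links, hardness holds below $(R-1)^{1/\alpha}$.

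For example, a factor-of-two guarantee relative to TCP has $b/a=4$. It is tractable for 16 receivers and PPAD-hard for 17. The lower bounds concern worst-case networks, but they apply to controllers that know the whole network. For essential fairness they need only three congestible links on any path.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 identifies the standards that utility maximization can meet. Section 5 develops the main gadget, which Sections 6 and 7 apply to equilibria and to long-run averages.

## 2 Background and Related Work

Kelly [4] formulated rate control as utility maximization, and Low and Lapsley [5] solved the dual problem by a distributed price iteration. The α-fair utilities are due to Mo and Walrand [6]. The case $\alpha=2$ is a common model of TCP [7]. Our positive results use this machinery directly, and the upper bound $R^{1/\alpha}$ is the argument of [1] applied to arbitrary trees. The new contribution is the lower bounds.

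TFMCC [3] and pgmcc [8] follow a single representative receiver. Bhattacharyya, Towsley and Kurose [9] showed that reacting to losses on many paths can drive throughput far below a fair share. Golestani and Sabnani [10] argued for keeping separate window state for each receiver. These works concern particular ways of reacting to feedback, and do not bound what an arbitrary controller can achieve.

Tang, Wang, Low and Chiang [11] showed that when protocols react to different prices, equilibria need not solve a utility maximization problem and need not be unique. Non-uniqueness does not imply that an equilibrium is hard to find. We know of no earlier complexity lower bound for unicast fairness of multicast.

PPAD [12] is the class for which computing approximate Brouwer fixed points is complete. We reduce from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [13]. The strategy of turning an arbitrary failure of monotonicity into PPAD-hardness follows the work of Chen, Paparas and Yannakakis on markets [14]. Hardness of fixed points often disappears under time averaging, as with the expected fixed points of Zhang, Anagnostides, Farina and Sandholm [15]. This is why Section 7 needs its own argument.

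## 3 Problem Formulation

### 3.1 Rates and Prices

A network is a directed graph with link capacities $c_l\in(0,\infty]$ and a set of sessions. Each link has a price $\lambda_l\ge0$. Links of infinite capacity always have price zero, and we call the others *finite*. For a set of links $P$, write $\lambda(P)=\sum_{l\in P}\lambda_l$.

A unicast session $i$ uses a path $P_i$. Fix a rational $\alpha>0$. Unicast sources have marginal utility $x^{-\alpha}$ and a common maximum rate, which we take as the unit. Their rate at path price $q$ is therefore
$$\varphi(q)=\min\{1,q^{-1/\alpha}\}.$$
This function is Lipschitz with constant $1/\alpha$.

A multicast session $s$ sends at one rate $x_s$ over a directed tree $T_s$ with $R$ receivers. Every leaf holds a receiver. Receivers may share a node, so smaller groups are included. The vector $q_s=(q_{s,1},\dots,q_{s,R})$ lists the prices of the paths to the receivers.

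The *excess* $e_l$ of a finite link is the total rate of the sessions using it, minus $c_l$. Nonnegative rates and prices form a *δ-equilibrium* if
$$|x_i-\varphi(\lambda(P_i))|\le\delta\quad\text{for every unicast session } i,\tag{1}$$
$$e_l\le\delta,\qquad \lambda_le_l\ge-\delta\quad\text{for every finite link } l.\tag{2}$$
For $\delta=0$, condition (2) says that no link is overloaded and only full links are priced.

The *size* $n$ of a network is the largest of its encoding length, its finite capacities and their reciprocals. "Polynomial time" means polynomial in $n$ and $1/\delta$, with $\alpha$, $R$ and the fairness requirement fixed. In our hard instances the capacities come from a fixed finite set.

### 3.2 Fairness Standards

A *standard* is a pair of functions $f^-\le f^+$ from $\mathbb R_+^R$ to $\mathbb R_+$ with the following properties.

- Both are Lipschitz and nonincreasing in each argument.
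- Both can be evaluated to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ and the length of the argument.
- $f^-(q)$ decays at least as fast as some fixed negative power of $\max_r q_r$.

The last condition lets a session back off from a heavily congested link. A δ-equilibrium *meets* the standard if every multicast session satisfies
$$f^-(q_s)-\delta\le x_s\le f^+(q_s)+\delta.\tag{3}$$
The main example is *$(a,b)$-essential fairness*, for rationals $0<a\le b$:
$$f^-(q)=a\,\varphi(\max_r q_r),\qquad f^+(q)=b\,\varphi(\max_r q_r).$$
Strict unicast fairness is the case $a=b=1$.

### 3.3 Long-Run Behavior

A protocol need not settle at an equilibrium. Consider a finite sequence of time slots, each with its own rates and prices, and write $\langle\cdot\rangle$ for the average over slots. The sequence is a *δ-run* if (1) holds in every slot and
$$\langle e_l\rangle\le\delta,\qquad\langle\lambda_le_l\rangle\ge-\delta\quad\text{for every finite link } l.\tag{4}$$
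A δ-equilibrium is a δ-run with one slot. Condition (4) permits temporary overload and does not prescribe how links set prices. One rule they might use is that of [5], started from zero prices:
$$\lambda_l(t+1)=[\lambda_l(t)+\gamma e_l(t)]^+.\tag{5}$$

## 4 Standards That Utility Maximization Can Meet

Under utility maximization, a session responds only to the total price of its tree. This suggests a definition. For link prices $p$ on a tree, let $q(p)$ be the vector of receiver path prices. We call a standard *compatible* if, for every tree $T$ with $R$ receivers and all $p,p'\ge0$,
$$p(T)=p'(T)\quad\Longrightarrow\quad f^-(q(p))\le f^+(q(p')).\tag{6}$$

**Lemma 1.** *A standard is compatible if and only if every tree $T$ has a function $F_T$ such that*
$$f^-(q(p))\le F_T(p(T))\le f^+(q(p))\quad\text{for all }p\ge0.\tag{7}$$
*In that case the $F_T$ can be chosen to be demand functions of concave utilities. They can also be chosen nonincreasing, bounded, Lipschitz, polynomially decaying and approximable in time polynomial in the argument and the inverse accuracy, all uniformly in $T$.*

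**Proof:** Clearly (7) implies (6). Conversely, put
$$F_T(\pi)=\max\{f^-(\pi\,q(p)) : p\ge0,\ p(T)=1\}.$$
Then (6) gives (7). As a maximum of bounded, nonincreasing, uniformly Lipschitz functions, $F_T$ has these three properties. Every link lies on a receiver's path, so
$$p(T)/R\le\max_r q_r(p)\le p(T).\tag{8}$$
Hence $F_T$ inherits the decay of $f^-$. Links with the same downstream receivers can be merged, leaving at most $2R-1$ links, so a grid search approximates $F_T$ in polynomial time.

Finally, $U(x)=\inf_{\pi\ge0}\{\pi x-\int_0^\pi F_T\}$ is concave and nondecreasing. We have $U(x)-\pi x\le-\int_0^\pi F_T$, with equality at $x=F_T(\pi)$. Thus $F_T$ is a demand function for $U$. □

**Lemma 2.** *Suppose each multicast session sends at rate $F_s(\lambda(T_s))$, where the $F_s$ have the properties in the last sentence of Lemma 1. Then iteration (5), with a suitable $\gamma$, reaches a δ-equilibrium in polynomial time.*

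**Proof:** This is the gradient argument of [5]. Treat a unicast session as having $F_s=\varphi$ and $T_s=P_s$, and define
$$D(\lambda)=\sum_{l\text{ finite}}c_l\lambda_l-\sum_s\int_0^{\lambda(T_s)}F_s.$$
The gradient of $D$ is $-e$. Let $1/\gamma$ be a polynomial upper bound on its Lipschitz constant. By decay, there is a polynomially bounded $\Lambda_0\ge1$ such that $e_l\le-c_l/2$ whenever $\lambda_l\ge\Lambda_0$. So prices stay below a polynomial bound $\Lambda$, and $|D|$ is polynomially bounded along the iteration.

A step of Euclidean length $\Delta$ lowers $D$ by at least $\Delta^2/(2\gamma)$. For any $\xi>0$, some step among the first $\mathrm{poly}(n,1/\xi)$ therefore has length at most $\gamma\xi$. At that step $e_l\le\xi$. If $e_l<0$, then $|e_l|\le\xi$ or $\lambda_l\le\gamma\xi$. Hence
$$\lambda_le_l\ge-\xi\max\{\Lambda,\gamma c_l\},$$
and a small enough $\xi$ gives (2). Evaluating demands with sufficiently small inverse-polynomial error preserves these estimates up to constant factors. □

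## 5 Computing with Unicast Traffic

### 5.1 Digression: Pure Circuits

A *pure circuit* is a set of nodes joined by gates, with cycles allowed. The nodes of each gate are distinct, and every node is an output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$ subject to the following rules.

- **NOT** (one input) and **NOR** (two inputs) have one output. It is 1 if all inputs are 0, and it is 0 if some input is 1.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even if every node is an input of exactly one gate [13, Corollary 2.3]. We consider only such circuits.

The *inputs of a node* are the inputs of the gate that outputs it. We give the two outputs of a PURIFY gate *grades* 1 and 2. All other nodes have grade 1.

### 5.2 Levers

Many unicast sessions on one path hold the price of that path nearly constant. Using several overlapping paths, we can leave the link prices a single degree of freedom. We call the resulting gadget a *lever*.

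A lever is specified by a finite set of links called *ports*. Each port $l$ has a rational *reserve* $\tau_l\ge0$ and a *nominal price* $A_l(z)$. The nominal price is affine in $z$, has rational coefficients, and is nonnegative on $[0,1]$. Its slope is $\sigma_l$.

Choose an integer $K\ge1$ making every $K\sigma_l$ an integer. Put $J=K\max_l|\sigma_l|$ and $C=2+J/K$. Add the following internal links, with reserve zero, where $0\le j\le J$.

| Link | $\mathsf B$ | $\mathsf B'$ | $\mathsf U_j$ | $\mathsf D_j$ |
|---|---|---|---|---|
| Nominal price | $z/K$ | $(1-z)/K$ | $C+jz/K$ | $C-jz/K$ |

Form the *groups*
$$\{\mathsf U_0\},\quad\{\mathsf B,\mathsf B',\mathsf U_0\},\quad\{\mathsf U_j,\mathsf D_j\}\ (j\le J),\quad\{\mathsf B,\mathsf U_j,\mathsf D_{j+1}\}\ (j<J).$$
For each port $l$, also form the group $\{l,\mathsf D_{K\sigma_l}\}$ if $\sigma_l\ge0$, or $\{l,\mathsf U_{-K\sigma_l}\}$ if $\sigma_l<0$. The nominal prices in each group $P$ sum to a constant $p_P\ge2$.

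Let $H$ be a large integer, and route $H$ unicast sessions through each group. Give each link $l$ a rational capacity within $1/H$ of
$$H\sum_{P\ni l}\varphi(p_P)+\tau_l.$$
Here and below, every finite link has its own two endpoints, and links of infinite capacity join them into the required paths and trees.

In each slot, the *position* of the lever is $z=\min\{1,K\lambda_{\mathsf B}\}$. If outside sessions put load $w_l$ on port $l$, the *force* on the lever is
$$d=\sum_{\text{ports } l}\sigma_l(w_l-\tau_l).$$

**Lemma 3.** *Fix a lever specification and a constant $W$, and let $\delta=H^{-2}$. Consider a δ-run in which outside sessions avoid the internal links and $w_l\le W$ in every slot. Then, as $H\to\infty$,*
$$\langle|\lambda_l-A_l(z)|\rangle=o(1)\quad\text{for every port } l,\tag{9}$$
$$\langle zd\rangle\ge-o(1),\qquad\langle(1-z)d\rangle\le o(1).\tag{10}$$
*The error bounds depend only on the specification, $W$ and $H$.*

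**Proof:** In each slot let $\rho=\sum_P|\lambda(P)-p_P|$. The first two groups give $|\lambda_{\mathsf U_0}-C|\le\rho$ and $|\lambda_{\mathsf B}+\lambda_{\mathsf B'}-1/K|\le\rho$. Since prices are nonnegative, $\lambda_{\mathsf B}$ and $\lambda_{\mathsf B'}$ are within $\rho$ of their nominal values at $z$. The remaining groups determine the prices of $\mathsf D_0,\mathsf D_1,\mathsf U_1,\mathsf D_2,\mathsf U_2,\dots$ and then of the ports, one at a time. Hence
$$\lambda_l=A_l(z)+O(\rho)\tag{11}$$
for every link of the lever.

Put $w_l=0$ on internal links. By (1) and the choice of capacities,
$$e_l=H\sum_{P\ni l}\big(\varphi(\lambda(P))-\varphi(p_P)\big)+w_l-\tau_l+O(1/H).$$
Fix $z^*\in\{0,1\}$. Since $A_l(z^*)\ge0$, condition (4) gives
$$\sum_l\big\langle(\lambda_l-A_l(z^*))\,e_l\big\rangle\ge-O(\delta).$$
Substitute the expression for $e_l$, and use (11) together with $\sum_{l\in P}A_l(z^*)=p_P$. The result is
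$$H\sum_P\big\langle(\lambda(P)-p_P)(\varphi(p_P)-\varphi(\lambda(P)))\big\rangle\le\langle(z-z^*)d\rangle+O(\langle\rho\rangle+1/H).\tag{12}$$

The function $\varphi$ is nonincreasing, and strictly decreasing near each $p_P$. So each product on the left is nonnegative. Moreover, for each $\xi\in(0,1)$ there is $m_\xi>0$ such that each product is at least $m_\xi(|\lambda(P)-p_P|-\xi)$. If there are $k$ groups, (12) and the boundedness of $d$ give
$$Hm_\xi(\langle\rho\rangle-k\xi)\le O(1+\langle\rho\rangle).$$
Letting $H\to\infty$ and then $\xi\to0$ shows that $\langle\rho\rangle=o(1)$ uniformly. Now (11) gives (9). Since the left side of (12) is nonnegative, $\langle(z-z^*)d\rangle\ge-o(1)$. The two choices of $z^*$ give (10). □

In a single slot, (10) says that a force above a positive constant makes $z=1-o(1)$, and a force below a negative constant makes $z=o(1)$.

A session exerts no force on a lever if the slopes of the ports it uses there sum to zero. A utility maximizer would then be unaffected by the lever, since its total price does not change. An incompatible standard can oblige the session to respond anyway. Such a session carries a signal in one direction only, which lets us build circuits.

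We also record that the usual price dynamics produce runs on these networks.

**Lemma 4.** *Suppose all finite links belong to levers from a fixed finite list of specifications, with outside loads as in Lemma 3. Fix a large $H$ and let $\delta=H^{-2}$. There are constants $\gamma_0,C_0>0$ with the following property. If links follow (5) with $\gamma\le\gamma_0$ and unicast sessions obey (1), then the first $t$ slots form a δ-run for every $t\ge C_0/\gamma$.*

**Proof:** All excesses are bounded in absolute value by a constant $E$. Capacities are of order $H$, while the load on $l$ is at most $W+1$ when $\lambda_l$ is large enough. So for $\gamma\le1$, prices stay below a constant $\Lambda$.

Summing $\lambda_l(t+1)\ge\lambda_l(t)+\gamma e_l(t)$ gives $\langle e_l\rangle\le\Lambda/(\gamma t)$. Summing
$$\lambda_l(t+1)^2\le\lambda_l(t)^2+2\gamma\lambda_l(t)e_l(t)+\gamma^2E^2$$
from zero initial prices gives $\langle\lambda_le_l\rangle\ge-\gamma E^2/2$. □

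## 6 Fairness in Equilibrium

**Theorem 1.** *Fix $\alpha$, $R$ and a standard as in Section 3.2.*

*(a) If the standard is compatible, a δ-equilibrium meeting it can be found in polynomial time, by iteration (5) with suitable concave utilities.*

*(b) Otherwise there is a constant $\delta>0$ for which finding a δ-equilibrium meeting it is PPAD-complete.*

**Proof:** Part (a) follows from Lemmas 1 and 2. We prove (b).

*Membership.* Set $x_s=f^-(q_s)$ for multicast sessions and $x_i=\varphi(\lambda(P_i))$ for unicast sessions. As in Lemma 2, choose $\Lambda_0\ge1$ so that $\lambda_l\ge\Lambda_0$ implies $e_l\le-c_l/2$. Consider the map $\lambda\mapsto\lambda+e$, truncated in each coordinate to $[0,\Lambda_0+1]$. It is efficiently approximable and has a polynomial Lipschitz constant, so finding a point that it moves by at most $\xi$ is in PPAD [12, 16].

If $\xi<\min\{1,\min_l c_l/2\}$, such a point has every $\lambda_l<\Lambda_0$, and the upper truncation is inactive. The last estimates in the proof of Lemma 2 then give (2) for small enough $\xi$.

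*Construction.* Since (6) fails, there are a tree $T$ and prices $p^0,p^1$ with equal totals such that $f^-(q(p^0))>f^+(q(p^1))$. By continuity we may take these prices rational, and choose positive rationals $\varepsilon,\mu,\Delta$ with
$$f^-(q(p^0)+\varepsilon\mathbf 1)\ge\mu+\Delta,\qquad f^+(q(p^1))\le\mu-\Delta.\tag{13}$$
Fix an integer $N\ge25/(\varepsilon\Delta)$. Fix rationals $\tau_1,\tau_2$ with
$$\varphi(4)<\tau_1<\varphi(3),\qquad\varphi(6)<\tau_2<\varphi(5).$$

Given a pure circuit, build two levers for each node $v$: a *gate lever* with position $g_v$ and an *output lever* with position $z_v$. Put
$$\zeta_v=\begin{cases}g_v&\text{if $v$ is an output of PURIFY,}\\ 1-g_v&\text{otherwise.}\end{cases}\tag{14}$$
If $v$ has grade $i$, the ports are as follows.

| Lever | Port | Nominal price | Reserve |
|---|---|---|---|
| gate | drive | $1+g_v$ | $\tau_i$ |
| gate | one for each $l\in T$ | $(1-\zeta_v)p_l^0+\zeta_vp_l^1$ | $0$ |
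| output | drive | $\varepsilon z_v$ | $N\mu$ |
| output | read | $6z_v$ | $0$ |

Node $v$ has two kinds of session.

- One unicast *sensor* uses the drive port of $v$'s gate lever and the read ports of $v$'s inputs.
- Each of $N$ multicast *repeaters* uses the drive port of $v$'s output lever, followed by the copy of $T$ formed by the ports of $v$'s gate lever.

The network has size polynomial in that of the circuit. By (1) and (3), all outside loads are bounded by a constant. There are finitely many lever specifications. So Lemma 3 applies uniformly, and we may take $H$ to be a large constant and $\delta=H^{-2}$.

*Decoding.* Given a δ-equilibrium meeting the standard, assign $v$ the value 0 if $z_v\le1/12$, the value 1 if $z_v\ge5/6$, and $\bot$ otherwise.

Suppose $\zeta_v=o(1)$. By (3), (9) and (13), each repeater of $v$ has rate at least $\mu+\Delta-o(1)$. The force on the output lever is then at least $25-o(1)$, so $v$ has value 1.

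Suppose instead $\zeta_v=1-o(1)$. Each repeater has rate at most $\mu-\Delta+o(1)$. At most two sensors use the read port, and they contribute a force of at most $12(1+\delta)\le24$. The total force is at most $-1+o(1)$, so $v$ has value 0.

The repeaters exert no force on the gate lever, because $p^0(T)=p^1(T)$. The force on that lever is therefore the sensor's rate minus $\tau_i$. The sensor sees price $1+g_v+6Z+o(1)$, where $Z$ is the sum of $z_u$ over the inputs $u$ of $v$. By (10),

| Grade | $g_v=1-o(1)$ if | $g_v=o(1)$ if |
|---|---|---|
| 1 | $Z\le1/6$ | $Z\ge1/2$ |
| 2 | $Z\le1/2$ | $Z\ge5/6$ |

If all inputs are 0, then $Z\le1/6$. If some input is 1, then $Z\ge5/6$. By (14), every gate has the required outputs in both cases. For a PURIFY gate with any input, the grade 1 output is in $\{0,1\}$ if $Z\ge1/2$, and the grade 2 output is in $\{0,1\}$ if $Z\le1/2$. The decoded values thus solve the circuit. □

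**Corollary 1.** *An $(a,b)$-essentially fair δ-equilibrium can be found in polynomial time if $b/a\ge R^{1/\alpha}$. If $b/a<R^{1/\alpha}$, the problem is PPAD-complete for some constant $\delta>0$, even with at most three finite links on each source-to-receiver path. The hardness holds for every standard that agrees with $(a,b)$-essential fairness when all receivers see the same price.*

**Proof:** By (8), the function $F(\pi)=a\varphi(\pi/R)$ satisfies
$$a\varphi(\max_r q_r)\le F(p(T))\le aR^{1/\alpha}\varphi(\max_r q_r).\tag{15}$$
This gives the first claim. The function $F$ is the demand of the receiver-oriented utility of [1].

For hardness, let $T$ be one trunk link followed by $R$ leaf links. Let $p^0$ put price 1 on each leaf link, and let $p^1$ put price $R$ on the trunk, with all other prices zero. The totals agree. Every receiver sees price 1 under $p^0$ and price $R$ under $p^1$. Since $a>bR^{-1/\alpha}$, condition (6) fails. With this $T$, every path in the construction has at most three finite links. □

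In particular, following the average receiver instead of the worst one does not lower the threshold.

## 7 Fairness of Long-Run Throughput

Fairness is often judged by throughput over a long period. In a run, the throughput that a unicast source would obtain on the worst path of session $s$ is
$$y_s=\min_r\langle\varphi(q_{s,r})\rangle.$$
As in [1, 5], let each multicast session have a peak rate $M_s$, so that $0\le x_s\le M_s$ in every slot. A δ-run is *$(a,b)$-fair* if every multicast session satisfies
$$\min\{M_s,ay_s\}-\delta\le\langle x_s\rangle\le by_s+\delta.\tag{16}$$

This requirement can be much easier to meet than (3). Suppose $M_s\ge a$. A session can then keep its cumulative volume equal to $a$ times the smallest cumulative value of $\varphi(q_{s,r})$, with a lag of one slot. After $t$ slots, $|\langle x_s\rangle-ay_s|\le a/t$. By Lemma 4, this rule gives a fair run on the hard networks of Corollary 1 in a constant number of slots. On general networks, however, the threshold returns.

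**Theorem 2.** *Fix $\alpha$, $R$ and rationals $0<a\le b$.*

*(a) If $b/a\ge R^{1/\alpha}$, an $(a,b)$-fair δ-run can be found in polynomial time.*

*(b) If $b/a<R^{1/\alpha}$, there is a constant $\delta>0$ for which finding an $(a,b)$-fair δ-run is PPAD-hard.*

*(c) Suppose sessions have no peak rates of their own, but never send faster than the smallest capacity in their tree. If $b/a<(R-1)^{1/\alpha}$, there is a constant $\delta>0$ for which it is PPAD-hard to find a δ-run with $ay_s-\delta\le\langle x_s\rangle\le by_s+\delta$ for every multicast session $s$.*

*Runs are given as explicit lists of slots. The hard networks have at most three finite links on each source-to-receiver path.*

The difficulty in (b) is that a lever may now oscillate. We use two asymmetric signals. A session whose average rate is near its peak must be near its peak almost always. A session whose average is noticeably lower must let a suitably balanced lever fall for a constant fraction of the time. A sensor distinguishes these cases by its average throughput.

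**Proof:** For (a), apply Lemma 2 with $F_s(\pi)=\min\{M_s,a\varphi(\pi/R)\}$. By (15), the resulting one-slot run is fair.

For (b), note that $R\ge2$. We choose constants in the following order. All the chosen constants are rational.

1. Choose $\varepsilon,\kappa\in(0,1)$ and $\mu>0$ such that
$$b\,(R^{-1/\alpha}+3\varepsilon R/\alpha)<(1-\kappa)\mu,\qquad\mu<a\,(1+4\varepsilon R)^{-1/\alpha}.\tag{17}$$
This is possible because $bR^{-1/\alpha}<a$.
2. Choose $0<\theta<2^{-1/\alpha}$. Put $h_2=\theta\kappa/2$, and $h_{i-1}=\dfrac{\varepsilon\theta a}{2b}\,h_i$ for $i=2,1$. Thus $h_0<h_1<h_2<1$.
3. Choose an integer $Q\ge1$ with $Q^{-1/\alpha}\le h_0/3$. Put $\eta=\kappa/(6Q)$ and $\omega=\min\{\varepsilon,\eta h_0/3\}$. Note that $\omega<\kappa$.
4. Choose $0<\nu\le\omega/2$ such that $S=\nu^{-\alpha}$ is rational. Put $M=\nu\mu$, and $m_i=\nu a\theta h_i$ for $i=1,2$. These three numbers are less than $\nu a$.
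5. Choose an integer $N\ge2Qm_2/(\varepsilon\eta M)$.

As before, $H$ is a large constant chosen last, and $\delta=H^{-2}$.

*Construction.* Each node $v$ again has two levers, and $\zeta_v$ is given by (14). For a node of grade $i$ the ports are now as follows.

| Lever | Port | Nominal price | Reserve |
|---|---|---|---|
| gate | drive | $Sg_v$ | $m_i/2$ |
| gate | trunk | $SR\zeta_v$ | $0$ |
| gate | $R$ leaves | $S(1-\zeta_v)$ each | $0$ |
| output | drive | $S\varepsilon z_v$ | $(1-\eta)NM$ |
| output | read | $S(1+Qz_v)$ | $0$ |

There are $N$ repeaters with peak rate $M$. Each uses the drive port of the output lever, then the trunk, and then branches to the $R$ leaves.

The sensor is now a multicast session with peak rate $m_i$. It uses the drive port of the gate lever and then branches to the read ports of the one or two inputs of $v$. Its $R$ receivers are distributed over the ends of these branches.

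The peak rates bound all outside loads, so Lemma 3 applies. Every receiver's nominal path price is at least $S\ge1$. If that price is $S\tilde q$, then (9) and the Lipschitz property of $\varphi$ give
$$\langle\varphi(q_{s,r})\rangle=\nu\langle\tilde q^{-1/\alpha}\rangle+o(1).\tag{18}$$
We will use only the following consequence of (16), valid for small $\delta$:
$$\min\{(1-\omega)M_s,\ ay_s-\delta\}\le\langle x_s\rangle\le by_s+\delta.\tag{19}$$

*Decoding.* In each slot, let $X_v\in[0,1]$ be the total rate of $v$'s repeaters divided by $NM$. Assign $v$ the value 1 if $\langle X_v\rangle\ge1-\omega$, the value 0 if $\langle X_v\rangle\le1-\kappa$, and $\bot$ otherwise. Define the *level* of $v$ to be
$$\ell_v=\big\langle(1+Qz_v)^{-1/\alpha}\big\rangle.$$

*Step 1: value 1 implies $\ell_v\le h_0$, and value 0 implies $\ell_v\ge h_2$.*

We drop the subscript $v$. The force on the output lever, divided by $S\varepsilon NM$, is $\eta+\beta-(1-X)$. The term $\beta$ comes from the at most two sensors on the read port, and $0\le\beta\le\eta$ by the choice of $N$. Hence (10) gives
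$$\eta\langle1-z\rangle\le\langle1-X\rangle+o(1),\qquad\langle z(1-X)\rangle\le2\eta+o(1).\tag{20}$$

If the value is 1, the first inequality gives $\langle1-z\rangle\le h_0/3+o(1)$. By convexity, $(1+Qz)^{-1/\alpha}\le(1-z)+Q^{-1/\alpha}$ on $[0,1]$. So $\ell\le2h_0/3+o(1)\le h_0$.

If the value is 0, let $\psi$ be the fraction of slots with $z\le1/Q$. In every other slot, $1-X\le Qz(1-X)$. The second inequality of (20) then gives
$$\kappa\le\langle1-X\rangle\le\psi+3\eta Q=\psi+\kappa/2.$$
Thus $\ell\ge2^{-1/\alpha}\psi\ge h_2$.

*Step 2: let $v$ have grade $i$, and let $\ell$ be the least level among its inputs. If $\ell\ge h_i$, then $\langle1-g_v\rangle\le3\varepsilon$. If $\ell\le h_{i-1}$, then $\langle g_v\rangle\le3\varepsilon$.*

Write $x$ and $y$ for the sensor's $x_s$ and $y_s$. Its branch to input $u$ has $\tilde q=1+Qz_u+g_v$, which lies between $1+Qz_u$ and twice that. By (18),
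$$2^{-1/\alpha}\nu\ell-o(1)\le y\le\nu\ell+o(1).$$
If $\ell\ge h_i$, then $ay-\delta\ge m_i$, so (19) gives $\langle x\rangle\ge(1-\varepsilon)m_i$. If $\ell\le h_{i-1}$, then $\langle x\rangle\le\varepsilon m_i/2+o(1)\le\varepsilon m_i$.

The trunk and leaf slopes cancel, so the force on the gate lever is $S(x-m_i/2)$. Since $0\le x\le m_i$, (10) gives
$$\tfrac{m_i}{2}\langle1-g_v\rangle\le\langle m_i-x\rangle+o(1),\qquad\tfrac{m_i}{2}\langle g_v\rangle\le\langle x\rangle+o(1).$$
Both claims follow.

*Step 3: if $\langle\zeta_v\rangle\le3\varepsilon$, then $v$ has value 1. If $\langle1-\zeta_v\rangle\le3\varepsilon$, then $v$ has value 0.*

Every receiver of a repeater $s$ has $\tilde q=1+(R-1)\zeta_v+\varepsilon z_v$. In the first case, Jensen's inequality and (18) give
$$y_s\ge\nu(1+4\varepsilon R)^{-1/\alpha}-o(1).$$
By (17), $ay_s-\delta\ge M$. So (19) gives $\langle x_s\rangle\ge(1-\omega)M$ for every repeater.

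In the second case, use $\tilde q\ge R-(R-1)(1-\zeta_v)\ge1$ and the Lipschitz constant $1/\alpha$ to get
$$y_s\le\nu(R^{-1/\alpha}+3\varepsilon R/\alpha)+o(1).$$
By (17) and (19), $\langle x_s\rangle\le(1-\kappa)M$ for every repeater.

*Step 4: all gates are satisfied.*

If all inputs of $v$ are 0, then $\ell\ge h_2$, and $\langle1-g_v\rangle\le3\varepsilon$ for either grade. If some input is 1, then $\ell\le h_0$, and $\langle g_v\rangle\le3\varepsilon$ for either grade. By (14) and Step 3, $v$ has the required value in both cases.

For a PURIFY gate with any input, the grade 1 output has value 0 if $\ell\ge h_1$, and the grade 2 output has value 1 if $\ell\le h_1$. This proves (b).

*Removing peak rates.* For (c), build the network above with $R-1$ receivers per session. Give each multicast session one more receiver, reached directly from the source over a private link of capacity $M_s$. Then $x_s\le M_s$ in every slot. Let $y_s$ still refer to the original $R-1$ receivers. It suffices to derive (19).

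The upper bound is immediate, since another receiver can only lower the minimum. For the lower bound, let $\psi$ be the fraction of slots in which the private link has price at most 1. The average of $\varphi$ for the new receiver is at least $\psi$. Fairness therefore gives
$$\langle x_s\rangle\ge a\min\{y_s,\psi\}-\delta.$$
So either $\langle x_s\rangle\ge ay_s-\delta$, or $\psi\le(M_s+\delta)/a\le\omega/2+\delta/a$. In the latter case, (4) on the private link gives
$$\langle M_s-x_s\rangle\le\psi M_s+\delta\le\omega M_s$$
for small $\delta$. Thus (19) holds. □

**Corollary 2.** *Let $b/a<R^{1/\alpha}$, and suppose PPAD cannot be solved in polynomial time. There is $\delta>0$ such that, for every sufficiently small fixed rational $\gamma>0$, the following holds with some constant $t_0$. Let links follow (5), and let unicast sources send at rate $\varphi$, rounded to a fixed precision satisfying (1). Then no deterministic multicast controller that respects peak rates and uses $\mathrm{poly}(n)$ time per slot can ensure, on every network, that (16) holds over the first $t$ slots for some $t_0\le t\le\mathrm{poly}(n)$.*

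**Proof:** Simulate the controller on the network of Theorem 2(b). By Lemma 4, every prefix of length at least $t_0=C_0/\gamma$ is a δ-run. Decode each prefix and test the values against the circuit. A fair prefix yields a solution in polynomial time. □

The proof of Theorem 2(b) is local: the correctness of a gate uses the fairness of only the sessions belonging to its outputs. Suppose it is PPAD-hard to satisfy all but a small constant fraction of the gates in the circuits of Section 5.1. Then Theorem 2(b) remains true when a small constant fraction of the multicast sessions may violate (16). That supposition is a form of the PCP conjecture for PPAD [17], for which a proof has been announced [18]. None of our theorems depends on it.

## 8 Conclusion

Among the end-to-end standards considered here, utility maximization meets every one that can be met efficiently in equilibrium on all networks, unless PPAD can be solved in polynomial time. For essential fairness the limit is $R^{1/\alpha}$, which the receiver-oriented utility of [1] already attains. With peak rates, the same limit governs long-run throughput.

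These are worst-case statements. The hard networks use specially chosen routes and many unicast sessions, and the tolerance $\delta$ is a small constant that depends on the standard. The results rule out a general guarantee for protocols that follow a representative receiver, but say nothing against their performance on typical networks.

Three questions remain. For long-run throughput without peak rates, we have located the threshold only between $(R-1)^{1/\alpha}$ and $R^{1/\alpha}$. We have not treated networks with at most two congestible links per path. It would also be useful to know which natural restrictions on routing permit a guarantee independent of $R$.
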